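\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fint}{\mathring{\mathcal{F}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Adm}{\mathcal{S}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\X}{\mathbf{x}}
\newcommand{\Y}{\mathbf{y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}

\title{Robot-Governor Navigation without Lyapunov Functions:
An Elementary Proof using Backward Uniqueness and Time Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reference governor lets a high-order robot follow a plan made for a
first-order one. A theorem of \.{I}\c{s}leyen, van de Wouw and Arslan states
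that such a robot reaches its goal without collisions from any start with a
positive safety level. It assumes a compact free space, a convergent and
boundary-avoiding Lipschitz planner, a Lipschitz stabilizing controller, and
a bounded motion prediction with a locally Lipschitz safety level. Its proof
relies on a converse Lyapunov theorem and LaSalle's invariance principle. In
this paper, we prove the same theorem with neither. Safety follows from the
uniqueness of solutions in backward time. Convergence follows because the
governor traces one reference curve on a clock that cannot stall. We also
prove that the robot state stays bounded, which the original argument leaves
implicit, and show by example that the theorem fails for controllers that are
only locally Lipschitz.
\end{abstract}

\section{Introduction}

A robot with inertia cannot simply execute a velocity field that was designed
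to avoid obstacles. One remedy is to let a virtual point, the governor, follow
the field, and to let the robot chase that point. In \cite{source}, the
governor's speed is limited by the distance between the obstacles and a
prediction of the robot's motion. The main result there
\cite[Theorem~1]{source} is that this design is safe and reaches the goal for
robot dynamics of any order.

In this paper, we give an elementary proof of that result under its original
requirements, which are listed in Section~\ref{sec.problem}. The proof rests
on two observations. First, if stopping the governor now would not prevent a
collision, then the governor has never moved. Second, the robot affects how
fast the governor travels, but not the curve along which it travels.

\subsection{Motivation and Relevant Literature}

Reference governors enforce constraints on a stabilized system by modifying
its set point; see \cite{survey} for a survey. They were used to extend
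first-order navigation laws to second-order robots in \cite{smooth}. The
framework of \cite{source} admits general orders, controllers and predictions,
and it was later adapted to unicycles \cite{unicycle} and to path following
\cite{time}.

The safety proofs in \cite{source,time} treat separately the periods in which
the governor moves and rests, and examine the prediction at the moments when
it stops. This is delicate, because neither the number of stops nor the
continuity of the prediction set is controlled by the assumptions. For
convergence, \cite{source} obtains a Lyapunov function of the planner from a
converse theorem and applies LaSalle's principle to the coupled system. That
principle needs a bounded trajectory. The Lyapunov function and the compact
free space bound only positions, so a bound on the robot's velocity and higher
derivatives remains to be supplied.

Several of our ingredients are known. Viewing the governor as a slowed-down
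planner that cannot stall is an idea from the theory of explicit reference
governors \cite{erg}, and time governors \cite{time} build it into their
design. Our invariant set is the maximal output admissible set of Gilbert and
Tan \cite{gilberttan}. Our proof that it is bounded is a variant of the
Esclangon--Landau argument that bounded solutions have bounded derivatives
\cite{gunzler}. Lemma~\ref{lem.follow} is a case of Sontag's converging-input
converging-state property \cite{sontag}. We prove all of these facts in the
form in which we use them.

\subsection{Contributions and Organization of the Paper}

Our contribution is a complete proof with fewer tools. One appeal to backward
uniqueness replaces the analysis of stops and starts, and the limit of a
monotone scalar replaces the converse Lyapunov theorem and LaSalle's
principle. We use only the basic existence, uniqueness and continuity theory
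of differential equations, Gr\"onwall's inequality \cite{khalil}, and Taylor's
formula. Part of the proof goes to the missing state bound, which a completed
LaSalle argument would need as well.

Section~\ref{sec.problem} states the setting. Section~\ref{sec.proof},
together with the two short lemma proofs in the Appendix, is the entire proof.
Section~\ref{sec.examples} examines the role of the controller through two
examples, and Section~\ref{sec.conclusions} concludes.

\section{Robot-Governor Navigation:\\ Problem Formulation}
\label{sec.problem}

Let the free space $\F\subset\R^d$ be compact, with interior $\Fint$ and
boundary $\partial\F$, and let $\B(c,\rho)$ denote a closed Euclidean ball.
An $n^{\text{th}}$-order robot at position $x=x^{(0)}$ has the state
$\X=(x^{(0)},\dots,x^{(n-1)})\in\R^{nd}$, and it is collision free if
$x\in\F$. The zero-motion state at a point $y\in\R^d$ is written
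$\Y=(y,0,\dots,0)$. Under a controller $x^{(n)}=u_y(\X)$ with goal $y$, the
state obeys
\begin{equation}\label{eq.hold}
\dot\X=f_y(\X):=\big(x^{(1)},\dots,x^{(n-1)},u_y(\X)\big).
\end{equation}
We use the following requirements from \cite[Section~III]{source}.

\smallskip\noindent
\textbf{(A1)} \emph{Reference planner.} The field $r:\D\to\R^d$ is Lipschitz
on $\D\subseteq\F$ and vanishes at the goal $x^*\in\D$. Each solution of
$\dot\gamma=r(\gamma)$ that starts in $\D$ stays in $\D$ and tends to $x^*$.
If it also starts in $\Fint$, then it stays in $\Fint$.\footnote{The last
condition follows from the boundary avoidance required in \cite{source}, where
$r$ points inward on $\partial\D$. Solutions then lie in the interior of $\D$,
and so in $\Fint$, at all positive times.}

\smallskip\noindent
\textbf{(A2)} \emph{Motion control.} For each $y\in\R^d$, the map $u_y$ is
Lipschitz on $\R^{nd}$, and $\Y$ is a globally asymptotically stable
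equilibrium of \eqref{eq.hold}. The map $(\X,y)\mapsto u_y(\X)$ is locally
Lipschitz.\footnote{In \cite{source}, each $u_y$ is Lipschitz by definition,
and local Lipschitz continuity is invoked to make the coupled dynamics well
posed. (A2) records both. The Lipschitz constant of $u_y$ may depend on $y$.}

\smallskip\noindent
\textbf{(A3)} \emph{Motion prediction.} The closed set $\M_y(\X)$ contains the
position, at every time $t\ge0$, of the solution of \eqref{eq.hold} that
starts at $\X$ with $y$ fixed. Moreover,
$\M_y(\X)\subseteq\B(y,\eta\norm{\X-\Y})$ for a constant $\eta>0$.

\smallskip\noindent
\textbf{(A4)} \emph{Safety assessment.} The safety level
\begin{equation*}
\sigma(\X,y):=
\begin{cases}
\dist(\M_y(\X),\partial\F), & \text{if } x\in\F,\\
0, & \text{otherwise,}
\end{cases}
\end{equation*}
is locally Lipschitz, where $\dist$ is the minimum set distance.

\smallskip
For a gain $\kappa>0$, the robot-governor dynamics are
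\begin{equation}\label{eq.system}
\dot\X=f_y(\X),\qquad
\dot y=\kappa\,\Pi_{\B(0,\sigma(\X,y))}\big(r(y)\big),
\end{equation}
where $\Pi$ is the metric projection. Equivalently, $\dot y=\lambda\,r(y)$ with
\begin{equation}\label{eq.rate}
\lambda:=\frac{\kappa\,\sigma(\X,y)}{\max\{\sigma(\X,y),\norm{r(y)}\}}
\in[0,\kappa],
\end{equation}
and $\lambda:=0$ when $\sigma=0$.

We extend $r$ to a Lipschitz field on $\R^d$, coordinate by coordinate. The
choice is immaterial, since the governor will be shown to stay in $\D$. The
projection $\Pi_{\B(0,\sigma)}(v)$ is $1$-Lipschitz in each of $\sigma$ and
$v$, so the right-hand side of \eqref{eq.system} is locally Lipschitz. Its
solutions therefore exist locally and are unique, both forward and backward in
time.

The problem is to show that a solution with $y(0)\in\D$ and a positive initial
safety level stays collision free and converges to zero motion at $x^*$.

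\section{Robot-Governor Navigation:\\ General Proof}
\label{sec.proof}

In this section, we first collect facts about the robot when its goal is fixed
or convergent. We then deduce safety and stability of the coupled system.

\subsection{Fundamental Proof Elements}

\subsubsection{Holding Motion}
Let $\Phi^y_\tau(\X)$ be the flow of \eqref{eq.hold} with $y$ held fixed. We
call it the \emph{holding motion}. By (A2), it is defined for all $\tau\in\R$
and is continuous in $(\tau,\X,y)$.

\begin{definition}[Admissible Set]
The set $\Adm$ consists of the pairs $(\X,y)$ for which the position of
$\Phi^y_\tau(\X)$ lies in $\F$ for all $\tau\ge0$.
\end{definition}

The motion prediction enters the proof through two implications:
\begin{align}
\sigma(\X,y)>0 &\ \Longrightarrow\ (\X,y)\in\Adm \text{ and } y\in\Fint,
\label{eq.positive}\\
y\in\Fint &\ \Longrightarrow\ \sigma(\Y,y)>0. \label{eq.rest}
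\end{align}
For \eqref{eq.positive}, the holding position starts in $\F$ and keeps a
distance of at least $\sigma(\X,y)$ from $\partial\F$. So it stays in $\F$,
and its limit $y$ lies in $\Fint$. For \eqref{eq.rest}, note that (A3) gives
$\M_y(\Y)=\{y\}$.

\subsubsection{Bounded States}
Admissibility constrains only the position, but a Lipschitz controller cannot
confine an arbitrarily fast robot to a bounded region.

\begin{lemma}[Compact Admissible Set]\label{lem.compact}
Under (A2), the set $\Adm$ is compact.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.compact}.
\end{proof}

\subsubsection{Converging Goals}
A robot whose state is bounded catches up with any goal that settles.

\begin{lemma}[Converging Goal, cf.\ \cite{sontag}]\label{lem.follow}
Assume (A2), and let $y(t)$ be continuous with $y(t)\to\bar y$. Then every
bounded solution of $\dot\X=f_{y(t)}(\X)$ on $[0,\infty)$ tends to
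$\bar\Y=(\bar y,0,\dots,0)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.follow}.
\end{proof}

\subsection{Safety and Stability Properties}

Consider a solution of \eqref{eq.system} with $y(0)\in\D$. Its
\emph{reference curve} $\gamma$ and its nondecreasing \emph{clock} $s$ are
defined by
\begin{equation*}
\dot\gamma=r(\gamma),\quad \gamma(0)=y(0),\qquad
s(t):=\int_0^t\lambda(\tau)\,\mathrm{d}\tau.
\end{equation*}
The integral exists because $\lambda$ is bounded, continuous where $\sigma>0$,
and zero elsewhere.

\begin{proposition}[Safety]\label{prop.safety}
Assume (A1)--(A4). A solution of \eqref{eq.system} that starts in $\Adm$ with
$y(0)\in\D$ exists and stays in $\Adm$ for all $t\ge0$, and
\begin{equation}\label{eq.safe}
x(t)\in\F,\qquad y(t)=\gamma(s(t))\in\D .
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $(\X(T),y(T))\notin\Adm$ for some $T>0$, and run the holding
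motion backward from this pair:
\begin{equation*}
t\mapsto\big(\Phi^{y(T)}_{t-T}(\X(T)),\,y(T)\big),\qquad 0\le t\le T.
\end{equation*}
Every point of this curve has the same collision ahead of it, so the curve
lies outside $\Adm$. By \eqref{eq.positive}, $\sigma$ vanishes along it, and
hence it solves \eqref{eq.system}. By backward uniqueness it is the given
solution, which contradicts the start in $\Adm$. Thus the solution stays in
$\Adm$, so $x(t)\in\F$, and by Lemma~\ref{lem.compact} it exists for all
$t\ge0$.

Both $y(t)$ and $\gamma(s(t))$ solve
$z(t)=y(0)+\int_0^t\lambda(\tau)r(z(\tau))\,\mathrm{d}\tau$. Since $\lambda$
is bounded and $r$ is Lipschitz, they agree by Gr\"onwall's inequality.
Finally, $\gamma$ lies in $\D$ by (A1).
\end{proof}

Since $\M_y(\X)\subseteq\F$ implies $(\X,y)\in\Adm$, this also covers the
starts with zero safety level that are allowed in
\cite[Proposition~1]{source}.

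\begin{proposition}[Stability]\label{prop.stability}
In the setting of Proposition~\ref{prop.safety}, suppose also that
$y(0)\in\Fint$. Then, as $t\to\infty$, we have $s(t)\to\infty$ and
\begin{equation}\label{eq.limit}
\X(t)\to(x^*,0,\dots,0),\quad y(t)\to x^*,\quad \dot y(t)\to0 .
\end{equation}
\end{proposition}
\begin{proof}
The monotone clock has a limit $\bar s\in[0,\infty]$. By \eqref{eq.safe},
$y(t)$ tends to $\bar y:=\gamma(\bar s)$, where $\gamma(\infty):=x^*$. The
solution stays in the compact set $\Adm$, so $\X(t)\to\bar\Y$ by
Lemma~\ref{lem.follow}.

If $\bar s$ were finite, then $\bar y\in\Fint$ by (A1), and the safety level
would tend to $\sigma(\bar\Y,\bar y)$, which is positive by \eqref{eq.rest}.
The rate $\lambda$ in \eqref{eq.rate} would then have a positive limit, and
its integral $\bar s$ would be infinite. Hence $\bar s=\infty$ and
$\bar y=x^*$. Lastly, $\norm{\dot y}\le\kappa\norm{r(y)}\to0$.
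\end{proof}

By \eqref{eq.positive}, a start with $y(0)\in\D$ and a positive safety level
meets the hypotheses of both propositions. This proves
\cite[Theorem~1]{source}:

\begin{theorem}[Safe and Convergent Navigation]\label{thm.main}
Let $\F$ be compact and assume (A1)--(A4). For every $\X(0)\in\R^{nd}$ and
$y(0)\in\D$ with $\sigma(\X(0),y(0))>0$, the dynamics \eqref{eq.system} have a
unique solution on $[0,\infty)$. The robot stays in $\F$, the governor
traverses the reference curve from $y(0)$ inside $\D$, and both converge to
zero motion at $x^*$ in the sense of \eqref{eq.limit}.
\end{theorem}

\section{Robot-Governor Navigation:\\ Example Controllers}
\label{sec.examples}

In this section, we look at one controller for which the two lemmas are
unnecessary and one for which the state bound fails. Neither example is used
in the proof of Theorem~\ref{thm.main}.

\subsection{Linear Motion Control}

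The proportional higher-order derivative (PhD) controller of \cite{source}
gives $\dot\X=A(\X-\Y)$ with a Hurwitz matrix $A$, so (A2) holds. Here
\eqref{eq.system} has linear growth, so its solutions are global. Variation of
constants shows directly that $y(t)\to\bar y$ implies $\X(t)\to\bar\Y$. For
this controller, the proofs of the two propositions are therefore the whole
argument, for any planner and prediction that satisfy (A1), (A3) and (A4).

\subsection{Locally Lipschitz Motion Control}

One might hope that stability for every fixed goal, together with a compact
free space, already bounds the state. It does not.

\begin{proposition}[Finite Escape]\label{prop.escape}
For $d=n=2$, there is a system with a polynomial controller that satisfies
(A1)--(A4), except that $u_y$ is only locally Lipschitz, and a start with
$y(0)\in\D$ and $\sigma>0$ from which the robot's speed becomes unbounded in
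finite time.
\end{proposition}
\begin{proof}
See Appendix~\ref{app.escape}.
\end{proof}

Hence the Lipschitz requirement on $u_y$ in \cite{source} cannot be read as a
merely local one, and the state bound needs an argument of its own.

\section{Conclusions}
\label{sec.conclusions}

In this paper, we prove the navigation theorem of \cite{source} under
(A1)--(A4) without a Lyapunov function or an invariance principle. Backward
uniqueness keeps the system in a compact admissible set, and a monotone clock
makes the governor converge before anything is known about the limit of the
robot. The integrator structure of the robot is used only in
Lemma~\ref{lem.compact}. A natural next step is to treat nonholonomic robots
\cite{unicycle}, whose discontinuous controllers fall outside (A2).

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem.compact}}
\label{app.compact}

\begin{proof}
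The set $\Adm$ is closed because $\F$ is closed and the holding motion is
continuous. On $\Adm$ we have $y\in\F$, since the holding position tends to
$y$. It remains to bound $\X$. Let $\F\subseteq\B(0,R)$.

First fix $y$, and let $L$ be a Lipschitz constant of $f_y$. Since
$f_y(\Y)=0$, Gr\"onwall's inequality bounds the $n^{\text{th}}$ derivative of
the holding position at time $\tau\ge0$ by $Le^{L\tau}\norm{\X-\Y}$. For
$(\X,y)\in\Adm$, Taylor's formula then gives
\begin{equation*}
\Big\|\sum_{k=0}^{n-1}\frac{\tau^k}{k!}\,x^{(k)}\Big\|
\le R+\tau^nLe^{L\tau}\norm{\X-\Y}\qquad\forall\tau\ge0 .
\end{equation*}
If these states $\X$ were unbounded, we could divide by $\norm{\X}$ and pass to
the limit along a sequence with $\norm{\X}\to\infty$ on which $\X/\norm{\X}$
converges. This would give a nonzero polynomial of degree less than $n$ that
is $O(\tau^n)$ as $\tau\downarrow0$, which is impossible. So the slice of
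$\Adm$ at each $y$ is bounded.

Now suppose that $(\X_j,y_j)\in\Adm$ with $\norm{\X_j}\to\infty$ and, after
passing to a subsequence, $y_j\to y$. Fix any $N>R$. For large $j$, the
holding motion from $\X_j$ crosses the sphere $\norm{\X}=N$ on its way to
$\Y_j$, and it remains admissible. Since the sphere is compact and $\Adm$ is
closed, the slice at $y$ meets this sphere. As $N$ is arbitrary, that slice is
unbounded, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.follow}}
\label{app.follow}

\begin{proof}
Write $\Phi=\Phi^{\bar y}$, let $K$ be a compact set containing the solution,
and fix $\varepsilon>0$. By stability, $\bar\Y$ has an open neighborhood $U$
from which the holding motion stays in $\B(\bar\Y,\varepsilon)$. By global
attraction, the open sets $\Phi_\tau^{-1}(U)$, $\tau\ge0$, cover $K$. The
largest time $T$ in a finite subcover satisfies
$\Phi_T(K)\subseteq\B(\bar\Y,\varepsilon)$.

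The error $w(t):=f_{y(t)}(\X(t))-f_{\bar y}(\X(t))$ tends to zero, by uniform
continuity on compact sets. With $L$ a Lipschitz constant of $f_{\bar y}$,
Gr\"onwall's inequality yields
\begin{equation*}
\norm{\X(t+T)-\Phi_T(\X(t))}
\le e^{LT}\!\int_t^{t+T}\!\norm{w(\tau)}\,\mathrm{d}\tau\to0 .
\end{equation*}
Thus $\limsup_{t\to\infty}\norm{\X(t)-\bar\Y}\le\varepsilon$ for every
$\varepsilon>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.escape}}
\label{app.escape}

\begin{proof}
Take $\F=\D=\B(0,5)\subset\R^2$, $x^*=(1,0)$, $r(y)=x^*-y$ and $\kappa=1$.
This planner points strictly inward and satisfies (A1). With $q=x-y$ and
$v=\dot x$, define the controller and the prediction by
\begin{gather*}
\dot v_i=-(1+v_i^2)^2\big(q_i+(1+y_iv_i^2)^2v_i\big),\qquad i=1,2,\\
\M_y(\X)=\B(y,\sqrt H),\qquad
H=\sum_{i}\Big(q_i^2+\frac{v_i^2}{1+v_i^2}\Big).
\end{gather*}

\emph{Requirements.} For fixed $y$ we have
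$\dot H=-2\sum_i(1+y_iv_i^2)^2v_i^2\le0$, which gives stability and bounds
$q$. The velocity is bounded too, because $(1+y_iv_i^2)^2|v_i|$ exceeds the
bound on $|q_i|$ when $|v_i|$ is large. Along a solution with $\dot H\equiv0$,
each $v_i$ takes finitely many values and so is constant. Boundedness of $q$
forces $v=0$, and then $q=0$. LaSalle's principle \cite{khalil} now gives
global asymptotic stability. Since $\norm{q}^2\le H\le\norm{\X-\Y}^2$, (A3)
holds with $\eta=1$. The safety level is
$\sigma=\max\{0,\,5-\norm{y}-\sqrt H\}$. It is Lipschitz, because $\sqrt H$ is
the norm of the vector with entries $q_i$ and $v_i/\sqrt{1+v_i^2}$.

\emph{Escape.} Start \eqref{eq.system} at $x=(-2,0)$, $v=(12,0)$ and
$y=(-0.01,0)$. The second coordinates remain zero, so we keep the first ones
and drop the index. Put $z=-yv^2$. The start lies in the closed region
\begin{equation*}
-0.01\le y\le0,\quad -2\le x\le-1.5,\quad v\ge0,\quad 1\le z\le2 .
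\end{equation*}
In this region, $y<0$, $v\ge10$, $-2\le q\le-1$ and $H\le5$. Hence
$\sigma>2>\norm{r}$, and
\begin{equation*}
\dot y=1-y\in[1,2],\qquad \dot z=-\dot y\,v^2+2z\dot v/v .
\end{equation*}
At $z=1$ we have $\dot v\ge v^4$, so $\dot z>0$. At $z=2$ we have $\dot v<0$,
so $\dot z<0$. Both $x$ and $y$ increase, and
$\mathrm{d}x/\mathrm{d}y\le\sqrt{2/|y|}$ gives $x\le-2+2\sqrt{0.02}<-1.5$. The
solution therefore stays in the region as long as it exists. Since
$\dot y\ge1$ and $y<0$ there, it exists for a time of at most $0.01$. As $x$
and $y$ are bounded, $v$ must become unbounded.
\end{proof}

\end{document}
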